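# How Many Sortlets Does a Wavefunction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sortlet of Richter-Powell, Thiede, Aspuru-Guzik and Duvenaud makes a wavefunction antisymmetric by sorting the outputs of an equivariant backbone. One sortlet represents any ground state if the backbone may be discontinuous. We determine exactly how many are needed when the backbones are continuous, for all numbers of spin-up and spin-down electrons in three dimensions. The answer is an explicit number $K^*=2N-O(\log N)$, given by digit sums in prime bases. Every continuous real antisymmetric function is a sum of $K^*$ sortlets. With one term fewer, some nondegenerate ground state cannot even be approximated locally uniformly. The same count holds for real Vandermonde terms. For the Born–Oppenheimer Hamiltonian, we give molecular ions whose ground states need more than $3N/5$ terms.

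## 1 Introduction

### 1.1 Overview

Neural wavefunctions usually obtain their antisymmetry from determinants, at cubic cost. Richter-Powell et al. [1] proposed using a sort instead. Their universality theorem represents a ground state by one sortlet with a discontinuous backbone. They also show, by counting nodal domains, that one continuous term can fail, and they suggest taking $O(N)$ terms.

Later work showed that linearly many terms suffice. For one spin species in $\mathbb R^3$, Ye et al. [2] use $3N+1$ projections of the particles onto lines, and $2N+1$ projections are enough by [3, 4]. Baris [5] recently found the least number of continuous ordering rules that cover all configurations of distinct points.

These results do not say how many sortlets are necessary. A backbone is fitted to its target, and it has no need to order the electrons where the target vanishes. For two electrons of equal spin, three ordering rules are needed to cover all configurations, yet every wavefunction is a single continuous sortlet.

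### 1.2 Our Contribution

Let $N=N^\uparrow+N^\downarrow$, with $N^\uparrow\ge N^\downarrow\ge0$ and $N^\uparrow\ge2$, and put $G=S_{N^\uparrow}\times S_{N^\downarrow}$. A function $\Psi:\mathbb R^{3N}\to\mathbb R$ is *antisymmetric* if $\Psi(\sigma r)=\operatorname{sgn}(\sigma)\Psi(r)$ for $\sigma\in G$. A *backbone* is a continuous $G$-equivariant map $\alpha:\mathbb R^{3N}\to\mathbb R^N$. Its *sortlet* is

$$\Psi_\alpha=\operatorname{sgn}(\pi_\alpha)\,(\alpha_{(N)}-\alpha_{(1)})\prod_{i=1}^{N-1}(\alpha_{(i+1)}-\alpha_{(i)}),$$

where $\pi_\alpha$ sorts the entries into $\alpha_{(1)}\le\dots\le\alpha_{(N)}$. This is the cyclic product of [1], up to an overall sign. Positive symmetric Jastrow and envelope factors can be absorbed by rescaling $\alpha$. The *Vandermonde term* of $\alpha$ is $\prod_{i<j}(\alpha_j-\alpha_i)$.

For a prime $p$, let $s_p(n)$ be the sum of the base-$p$ digits of $n$. Put $\epsilon_p=1$ if $p=2$ and at least one of $N^\uparrow,N^\downarrow$ is congruent to $2$ or $3$ modulo $4$. Put $\epsilon_p=0$ otherwise. Define

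$$\nu_p=N-s_p(N^\uparrow)-s_p(N^\downarrow)-\epsilon_p,\qquad \boxed{K^*=1+2\max_p\nu_p.}$$

**Proposition 1 (Main result).**

**(a)** *Every continuous antisymmetric function is a sum of $K^*$ sortlets.*

**(b)** *There are a smooth, $G$-invariant, confining potential $V$ and a compact set $Y\subset\mathbb R^{3N}$ with the following properties. The antisymmetric ground state of $-\frac12\nabla^2+V$ is nondegenerate and has no zero on $Y$. Every sum of fewer than $K^*$ sortlets has a zero on $Y$.*

*Both parts also hold for Vandermonde terms.*

Thus $K^*$ is the exact threshold both for representation and for locally uniform approximation. Radial mollification preserves equivariance, so it is also the approximation threshold for smooth backbones.

Taking $p=2$ gives $K^*=2N-O(\log N)$. For one spin species, $K^*=2N-1$ exactly when $N$ is a prime power other than $2$. The table gives the values for the spin sectors of systems studied in [1]. Each is a worst case over the sector.

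| Sector of | Li | Be, LiH | B | C | N | Li₂ | CH₄ |
|---|---|---|---|---|---|---|---|
| $(N^\uparrow,N^\downarrow)$ | (2,1) | (2,2) | (3,2) | (4,2) | (5,2) | (3,3) | (5,5) |
| $K^*$ | 1 | 3 | 5 | 7 | 9 | 9 | 17 |

The potential in (b) is a general many-body potential. Section 5 gives a linear lower bound for Coulomb Hamiltonians.

### 1.3 Why should primes matter?

Wherever a sortlet is nonzero, it numbers the electrons in a locally constant way. Certain mod $p$ cycles of configurations cannot be covered by few such numberings. This much is classical [8, 9, 10].

To bound the number of sortlets, we need a wavefunction with no zero on such a cycle. So we must find a representative of its homology class that misses all its images under odd permutations. This is the main new step. We use the center of mass and the overall size of a configuration as four spare coordinates in which to separate the cycle from those images.

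## 2 Configuration Spaces

Let $F_n$ be the space of ordered $n$-tuples of distinct points of $\mathbb R^3$. The group $G$ acts freely on $F=F_{N^\uparrow}\times F_{N^\downarrow}$, and antisymmetric functions vanish outside $F$. Write $G^+$ for the subgroup of even elements of $G$. Homology and cohomology are singular.

We use two standard facts. The join $\Gamma^{*K}$ of $K$ copies of a finite group $\Gamma$ is a free $\Gamma$-complex of dimension $K-1$, and it is $(K-2)$-connected. A free $\Gamma$-complex of dimension at most $m$ maps equivariantly to every $(m-1)$-connected $\Gamma$-space.

### 2.1 Forcing a Common Zero

Fix a prime $p$, and let a finite group $P$ act freely on a metrizable space $Y$. We say that $Y$ *detects degree $m$* if the classifying map induces a nonzero homomorphism

$$H^m(BP;\mathbb F_p)\longrightarrow H^m(Y/P;\mathbb F_p).$$

Equivalently, some $m$-cycle in $Y/P$ has nonzero image in $H_m(BP;\mathbb F_p)$. By passing to a component of the support of that cycle, we can make $Y$ compact and $Y/P$ connected. By the Künneth formula, detected degrees add when we take products of spaces and of groups.

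The next statement is Schwarz's argument [8], applied to backbones.

**Proposition 2.** *Let $P\le G$, and let $Y\subset F$ be $P$-invariant and detect degree $m$. Then any $K\le m$ sortlets or Vandermonde terms have a common zero on $Y$.*

*Proof.* Let $\delta_k(r)$ be the least gap between two same-spin entries of the $k$-th backbone. It is continuous and $G$-invariant, and the $k$-th term vanishes where $\delta_k=0$. On $\{\delta_k>0\}$, ranking the entries within each species gives a locally constant equivariant map $\gamma_k$ to $G$.

If there is no common zero, then $\sum_k\delta_k>0$ on $Y$. The maps $\gamma_k$, with weights $\delta_k/\sum_j\delta_j$, define a $P$-map $Y\to G^{*K}$. The classifying map therefore factors, up to homotopy, through $G^{*K}/P$. This complex has dimension $K-1<m$, a contradiction. ∎

### 2.2 Results We Use

Let $W_n\subset\mathbb R^n$ be the sum-zero representation of $S_n$. Let $e_n\in H^{2(n-1)}(BS_n;\mathbb F_p)$ be the Euler class of the oriented representation $W_n\oplus W_n$. We use the same symbol for its pullbacks.

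**(F1)** (Blagojević–Ziegler [6, Theorem 3.13 and Section 4].) The space $F_n$ equivariantly deformation retracts onto a finite free regular $S_n$-complex $X_n$ of dimension $2(n-1)$. The top cells correspond to orderings of $\{1,\dots,n\}$. The cells of codimension one correspond to orderings cut into two nonempty pieces. The group acts by relabelling. The codimension-one faces of the cell $12\cdots n$ are the cells $(S\,|\,S^c)$, with $S$ a nonempty proper subset and both pieces increasing. If $n$ is a power of $p$, then $e_n\ne0$ on $F_n/S_n$.

**(F2)** (A case of Cohen's computation [7].) The group $H_4(F_4/S_4;\mathbb F_2)$ is spanned by the cycle $\mathbb{RP}^2\times\mathbb{RP}^2$ of two distant, independently rotating pairs.

**(F3)** (Baris [5, Theorem B], extending an argument of Crabb.) Let $\Gamma$ be finite, let $X$ be a finite free $\Gamma$-complex, and let $J$ be a $c$-connected $\Gamma$-complex, with $c\ge1$ and $\dim X\le2c+1$. If for each prime $p$ there is a map $X\to J$ equivariant for a Sylow $p$-subgroup, then there is a $\Gamma$-map $X\to J$.

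## 3 Continuous Universality

The electrons only need to be ordered on $\{\Psi>0\}$, and only even permutations preserve this set. We therefore apply the block argument of [5] to $G^+$.

*Proof of Proposition 1(a).* Put $\nu=\max_p\nu_p$ and $J=(G^+)^{*K^*}$, which is $(2\nu-1)$-connected. We first construct a $G^+$-map $F\to J$.

**One prime at a time.** A Sylow $p$-subgroup $P$ of $G^+$ lies in a Sylow $p$-subgroup of $G$. It therefore preserves each block of a partition of the two species into powers of $p$, given by their base-$p$ expansions. Retracting each block by (F1) gives a $P$-map from $F$ to a product of complexes $X_n$. This product is free and has dimension $2(N-s_p(N^\uparrow)-s_p(N^\downarrow))$.

If $\epsilon_p=1$, some block has size two, and we omit one such block from the product. The action stays free. Indeed, an element with a fixed point could only transpose the omitted pair, and $P$ contains no transposition.

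In all cases we obtain a free $P$-complex of dimension $2\nu_p\le2\nu$. It maps equivariantly to $J$.

**Combining the primes.** If $N^\uparrow=2$, then $G^+$ is a $2$-group and we are done. Otherwise $\nu\ge2$. Let $D$ be the sum of $n-1$ over the sizes $n$ of the nonempty species. Then $F$ retracts onto a free complex of dimension $2D$, so (F3) applies once we check that $D<2\nu$.

- Suppose $N^\uparrow=p\in\{3,5,7\}$. If $N^\downarrow<p$, then $\nu_p=p-1$ and $D\le2p-3$. If $N^\downarrow=p$, then $\nu_p=D$.
- In the other cases, put $a(n)=n+1-2s_2(n)$. We have $a(n)\ge0$ for $n\ge1$, and $a(n)\ge3$ for $n=4$, $n=6$ and $n\ge8$. Summing over the nonempty species gives $2\nu_2-D=\sum a(n)-2\epsilon_2\ge1$.

**Building the backbones.** The map $F\to J$ consists of continuous $G^+$-invariant weights $t_k\ge0$ with sum one, and locally constant equivariant maps $\gamma_k:\{t_k>0\}\to G^+$. Where $\Psi>0$ and $t_k>0$, we scale a rank vector as in [1]:

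$$\alpha^k(r)=\left(\frac{t_k(r)\Psi(r)}{N-1}\right)^{1/N}\gamma_k(r)\cdot(1,2,\dots,N).$$

Set $\alpha^k=0$ on the rest of $\{\Psi\ge0\}$, and extend it to $\{\Psi<0\}$ by $G$-equivariance. The extension is well defined, because $\alpha^k$ is $G^+$-equivariant and odd elements exchange $\{\Psi>0\}$ with $\{\Psi<0\}$. It is continuous, because the scalar factor tends to zero wherever $t_k$ or $\Psi$ does.

The vector $c(1,\dots,N)$ has sortlet $(N-1)c^N$ for $c\ge0$, and $\gamma_k$ is even. Hence $\Psi_{\alpha^k}=t_k\Psi$ on $\{\Psi>0\}$. Summing and using antisymmetry gives $\sum_k\Psi_{\alpha^k}=\Psi$ everywhere.

For Vandermonde terms, replace $N-1$ by $\prod_{i<j}(j-i)$ and the exponent by $1/\binom N2$. ∎

Without (F3), the dimension of $F$'s retract alone gives $2D+1\le2N-1$ terms. The lower bounds below do not use (F3). So neither the asymptotic count $2N-O(\log N)$ nor the exact count for one species of prime power size depends on it.

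## 4 The Matching Lower Bound

Call a set of configurations *one-sided* if no odd permutation of like particles carries one of its points to another of its points.

**Proposition 3.** *Let $n\ge3$ be a power of a prime $p$. Then $F_n$ contains a compact, one-sided, $A_n$-invariant set that detects degree $2(n-1)$ modulo $p$.*

Every configuration is obtained uniquely by dilating and translating a centered configuration of norm one. Thus

$$M_n:=F_n/A_n=Q\times\mathbb R^4,$$

where $Q$ is a connected smooth manifold of dimension $3n-4$, the space of *shapes*. Odd permutations induce a free involution $\tau$ of $Q$ and act trivially on $\mathbb R^4$. A map that commutes with given involutions is called *odd*. Spheres carry the antipodal involution.

It suffices to find a cycle in $M_n$ on which $e_n$ is nonzero and whose support misses its image under $\tau$. The preimage of that support in $F_n$ is then the required set.

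### 4.1 Odd Primes

*Proof of Proposition 3 for odd $p$.* By (F1) and the transfer for a double cover, $e_n\ne0$ on $M_n$, and hence on $Q$.

Let $E_1,E_2$ be copies of an Eilenberg–Mac Lane complex $K(\mathbb Z/p,4)$. Give $E=E_1\vee E_2$ the involution that exchanges them. The pair $(E_1\times E_2,E)$ is $7$-connected, so $\pi_4E=(\mathbb Z/p)^2$ and $\pi_5E=0$. The reduced integral homology groups of $E$ are finite $p$-groups. By Serre's theorem, so are its homotopy groups.

Let $\mathcal L$ be the space of based maps $S^4\to E$ in the class $(1,1)$. The involution of $E$ acts on $\mathcal L$. This space is simply connected, and $\pi_j\mathcal L=\pi_{j+4}E$ for $j\ge1$. The obstructions to an odd map $S^\infty\to\mathcal L$ lie in

$$H^{j+1}(\mathbb Z/2;\pi_j\mathcal L),\qquad j\ge2.$$

These groups vanish, since the coefficients have odd order. Composing with an odd map $Q\to S^\infty$ gives a continuous map

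$$\Theta:Q\times S^4\to E,\qquad \Theta(\tau y,t)=\operatorname{swap}\Theta(y,t),\qquad\Theta(y,\infty)=*,$$

where $S^4=\mathbb R^4\cup\{\infty\}$.

The open set $U=\Theta^{-1}(E_1\setminus\{*\})$ lies in $Q\times\mathbb R^4=M_n$ and is disjoint from $\tau U$. We claim that $e_n|_U\ne0$.

Choose a contractible open neighborhood $O$ of $*$ in $E_1$, and put $U'=\Theta^{-1}(O\vee E_2)$. The open sets $U,U'$ cover $Q\times S^4$. Let $u\in H^4(Q\times S^4;\mathbb F_p)$ be the pullback of the fundamental class of $E_1$, under $\Theta$ followed by the collapse of $E_2$. Then $u|_{U'}=0$. Also, $u$ vanishes on $Q\times\{\infty\}$ and restricts to the generator $\omega$ on each sphere $\{y\}\times S^4$. Hence $u=1\times\omega$.

If $e_n|_U=0$, then $e_n\smile u=0$, because the factors vanish on the two members of an open cover. But $e_n\smile u=e_n\times\omega\ne0$. This proves the claim, so $e_n$ is nonzero on some cycle in $U$. ∎

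### 4.2 The Prime Two

For $p=2$ those obstruction groups need not vanish, and we argue geometrically. Call a map $f:C\to M_n$ *clean* if $f(C)\cap\tau f(C)=\emptyset$. For a map $f:C\to Q$, define

$$\Sigma(f)=\{(a,b)\in C\times C: f(a)=\tau f(b)\}.$$

Exchanging $a$ and $b$ is a free involution of $\Sigma(f)$.

**Proposition 4.** *Let $n\ge4$, let $C$ be a closed smooth manifold of dimension $2(n-1)$, and let $f:C\to Q$ be continuous. If there is an odd map $\Sigma(f)\to S^3$, then $(f,0):C\to Q\times\mathbb R^4$ is homotopic to a clean map.*

The proof is in Appendix A.1. It works because, for particles in three dimensions, the triple points of such a map have dimension at most two for every $n$.

*Proof of Proposition 3 for $p=2$.* For $n=4,8,16,\dots$ we construct a clean map from a closed $2(n-1)$-manifold to $M_n$ on which $e_n$ evaluates to $1$.

**Four particles.** Consider the image of the top cell $1234$ in $X_4/A_4$. The $A_4$-orbit of a face $(S\,|\,S^c)$ is determined by $|S|$ and the parity of the concatenated ordering. For $|S|=1,2,3$, the numbers of even and odd faces are $(2,2)$, $(4,2)$ and $(2,2)$. All these numbers are even, so the cell is a cycle modulo $2$. It projects to the unique top cell of $X_4/S_4$, so $e_4$ evaluates to $1$ on it by (F1).

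By Thom's theorem that mod $2$ homology classes are represented by manifolds, this class is represented by a smooth map $f:C^6\to Q$ with $C$ closed. Here $\dim Q=8$. After a small perturbation, transversality makes $\Sigma(f)$ a closed $4$-manifold. Let $\bar\Sigma$ be its quotient by the involution, and let $L$ be the associated real line bundle.

An odd map $\Sigma(f)\to S^3$ amounts to a nowhere zero section of $L^{\oplus4}$. The only obstruction is the Euler class in $H^4(\bar\Sigma;\mathbb Z)$. It is killed by $2$, because negating one summand reverses orientation. Its reduction modulo $2$ is $w_1(L)^4$.

The odd map $(a,b)\mapsto f(a)$ shows that $w_1(L)$ is pulled back from the sign class $w\in H^1(F_4/S_4;\mathbb F_2)$. On the cycle in (F2), $w$ is the sum $x+y$ of the two generators, and $(x+y)^4=x^4+y^4=0$. Hence $w^4=0$.

On each component of $\bar\Sigma$, the top integral cohomology is $\mathbb Z$ or $\mathbb Z/2$. A torsion class with zero reduction modulo $2$ is therefore zero. So the odd map exists, and Proposition 4 applies.

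**Doubling.** Let $f_1:C_1\to M_m$ be the clean map already constructed, and put $n=2m$. Write $c(a)\in\mathbb R^3$ for the center of mass of $f_1(a)$, and $z(a)\in M_m$ for its centered version. After a fixed rescaling, all particles of $z(a)$ lie within $1/10$ of the origin. Define

$$C=(S^2\times C_1\times C_1)\big/\big((u,a,b)\sim(-u,b,a)\big),$$

and send $[u,a,b]$ to the concatenation $(u+z(a),\,-u+z(b))$. This is a well-defined point of $M_n$, because exchanging two blocks of even size is an even permutation. Let $f:C\to Q$ be its shape. We have $\dim C=2(n-1)$.

We first evaluate $e_n$. Over $C$, the bundle $W_n$ splits into two parts. One consists of the vectors with sum zero on each block. The other is the line of vectors constant on each block, which is the tautological line bundle of $\mathbb{RP}^2$.

Take a transverse section $s$ of $W_m\oplus W_m$ over $C_1$. It has an odd number $\ell$ of zeros. Then $(s(a),s(b),u_1,u_2)$ is a transverse section of $W_n\oplus W_n$ over $C$ with $\ell^2$ zeros. So $e_n$ evaluates to $1$.

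Next consider a point of $\Sigma(f)$. The shape determines the two blocks, since two particles lie in the same block exactly when their distance is less than half the diameter. The block centers are $\pm u$ with $|u|=1$, which fixes the translation and the scale. We can therefore write our point as $([u,a,b],[u,a',b'])$, and exactly one of the following holds:

1. $z(a)=\tau z(a')$ and $z(b)=z(b')$;
2. $z(a)=z(a')$ and $z(b)=\tau z(b')$.

Assign to it the vector $c(a)-c(a')$ in the first case, and $c(b)-c(b')$ in the second. This vector is nonzero because $f_1$ is clean. It is unchanged if we use the representatives with $-u$ in place of $u$. It is continuous, because the two cases are closed and disjoint. Finally, it changes sign when the two points of $C$ are exchanged.

Normalizing gives an odd map $\Sigma(f)\to S^2\subset S^3$. Proposition 4 completes the induction. ∎

### 4.3 From Cycles to Ground States

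**Proposition 5.** *Let $Y\subset F$ be compact and one-sided, with connected image in $F/G^+$. Then some smooth, $G$-invariant, confining potential has a nondegenerate antisymmetric ground state with no zero on $Y$.*

The potential is a deep well around the orbit of $Y$. The proof is in Appendix A.2.

*Proof of Proposition 1(b).* Choose $p$ maximizing $\nu_p$. Split each species into blocks according to its base-$p$ expansion, and give the blocks disjoint balls in $\mathbb R^3$.

- For a block of size $n\ge3$, use a translate of the set in Proposition 3, with the group $A_n$.
- Hold each block of size one fixed. If there is exactly one block of size two, hold it fixed too.
- If there are two blocks of size two, place both at $(u,-u)$ relative to their centers, with the same $u\in S^2$. Let the double transposition act. The quotient is $\mathbb{RP}^2$, so this set detects degree two.

Blocks of size two occur only for $p=2$, and at most once in each species, so all cases are covered.

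Let $Y$ be the product of these sets and $P\le G^+$ the product of their groups. Adding the degrees shows that $Y$ detects degree $2\nu_p=K^*-1$.

A permutation carrying a point of $Y$ into $Y$ preserves every block. It is even on each large block and trivial on each fixed block. It transposes both of the linked pairs or neither. Hence $Y$ is one-sided.

Shrink $Y$ so that $Y/P$ is connected, as in Section 2.1. Propositions 2 and 5 now give the result. ∎

## 5 Coulomb Ground States

**Proposition 6.** *For each $q\ge1$ there is a Born–Oppenheimer Hamiltonian with $q$ nuclei of equal integer charge and $N^\uparrow=N^\downarrow=5q$ whose ground state is nondegenerate and needs at least $3N/5+1$ sortlets or Vandermonde terms. This holds even for locally uniform approximation.*

*Proof.* The five lowest hydrogen orbitals are

$$e^{-|x|},\qquad(2-|x|)e^{-|x|/2},\qquad x_je^{-|x|/2}\quad(j=1,2,3).$$

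Let $v_1,v_2,v_3$ form an equilateral triangle on the equator of the sphere of radius $2$. Put $v_4=(0,0,2)$ and $v_5=(0,0,1)$, and set

$$Y_0=\{(Rv_1,\dots,Rv_5):R\in SO(3)\}.$$

The Slater determinant of the five orbitals has no zero on $Y_0$. Indeed, the second orbital vanishes at the first four points and not at the fifth. On the sphere of radius $2$, the other orbitals span the affine functions, and the first four points are affinely independent. By compactness, the determinant also has no zero on $\lambda Y_0$ for some $\lambda\in(1,2)$.

Cycling the first three particles multiplies $R$ on the right by a rotation of order three. That rotation lifts to a unit quaternion of order three, so there is a $\mathbb Z/3$-map $S^3\to Y_0$. The map $H^3(B\mathbb Z/3;\mathbb F_3)\to H^3(S^3/(\mathbb Z/3);\mathbb F_3)$ is an isomorphism. Hence $Y_0$ detects degree three.

Around each point $R_l=(lL,0,0)$, for $l=1,\dots,q$, place a spin-up copy of $Y_0$ and a spin-down copy of $\lambda Y_0$. For large $L$, their product $Y$ avoids all Coulomb singularities and detects degree $6q=3N/5$.

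Put nuclei of charge $Z$ at $R_l/Z$. In the coordinates $x=Zr$, the Hamiltonian is, up to an additive constant, $Z^2$ times

$$\sum_i h_L(x_i)+\frac1Z\sum_{i<j}\frac1{|x_i-x_j|},\qquad h_L=-\frac12\nabla^2-\sum_l\frac1{|x-R_l|}.\tag{BO}$$

Appendix A.3 shows that, for $L$ large and then $Z$ large, the ground state of (BO) is nondegenerate and has no zero on $Y$. Proposition 2 finishes the proof. ∎

These systems are highly charged ions. We do not settle the neutral case, or the best constant between $3/5$ and $2$ for Coulomb systems.

## 6 Comparison with Earlier Counts

For one species, Baris [5] proves that covering $F_N$ by continuous ordering rules takes exactly $1+2\max_p(N-s_p(N))$ rules. A partition of unity turns this into an upper bound for sortlets, the best earlier one we know. It gives no lower bound for them, and it is not always attained. For $N=2$ it is $3$ while $K^*=1$, and for $N=66$ it is $129$ while $K^*=127$.

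The nodal argument of [1] excludes a single term. Propositions 1 and 6 replace it with linear bounds and need no information about the number of nodal domains. Our value $K^*=1$ for lithium differs from the statement about lithium in [1]. The argument there gives at least $N^\uparrow!\,N^\downarrow!$ nodal domains, rather than the stated sum, and for lithium this product is two.

**Complexity:** An expansion with $K^*$ terms uses $\Theta(N^2)$ backbone outputs and is sorted in $O(N^2\log N)$ time. The choice $K=O(N)$ suggested in [1] therefore has the right order for uniform universality. We make no claim about the size of the backbone networks.

**Remark: Does this bound the variational energy?** It does not. Our lower bounds concern pointwise values. Carleo and Rossi [12] show that one fixed complex Vandermonde determinant, multiplied by symmetric functions, is dense in the energy norm. Our lower bounds also use the real scalar backbone, so they do not apply to general determinants.

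## 7 Related Work

Discontinuous single-term representations appear in [1, 14, 15]. Continuous representations of polynomial size were developed in [17, 2, 4, 13], and continuous weighted orderings in [3].

The lower bounds for covering the whole configuration space are due to Vassiliev [9] and Karasev [10], following Schwarz [8]. The decomposition into prime power blocks comes from their work. Our upper bound adapts the argument of Baris [5] to even permutations. The doubling of cycles in Section 4.2 is the classical one behind homology operations [7]. Lifting a map by means of an odd map on its double points is an idea from Haefliger–Weber embedding theory; see Melikhov [16]. To our knowledge, the one-sided cycles of Proposition 3, the exact count $K^*$ and the linear lower bounds for ground states are new.

## A Remaining Proofs

### A.1 Proof of Proposition 4

We use piecewise linear general position [11]. A map from a compact $k$-dimensional polyhedron to a PL $m$-manifold without boundary, with $k<m$, can be approximated by a finite-to-one PL map. The approximation can be chosen so that the points with at least three preimages lie in a compact polyhedron of dimension at most $3k-2m$.

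Let $\phi:\Sigma(f)\to S^3$ be odd. Extend it to a map $C\times C\to\mathbb R^4$, take the odd part, and normalize. This extends $\phi$ to an invariant neighborhood of $\Sigma(f)$. By compactness, that neighborhood contains $\Sigma(g)$ for every $g$ close enough to $f$.

Triangulate $C$ and $Q/\tau$. Put the projection of $f$ to $Q/\tau$ in general position, and lift the approximation to a nearby homotopic map $g:C\to Q$. The triple points of the projected map lie in a compact polyhedron $T\subset Q/\tau$ with

$$\dim T\le3(2n-2)-2(3n-4)=2.$$

Put $\Delta=g(C)\cap\tau g(C)$. The map

$$\rho:\Sigma(g)\to\Delta,\qquad\rho(a,b)=g(a),$$

is an odd, finite-to-one PL surjection. Let $\Delta_T$ be the part of $\Delta$ above $T$, and put $\Sigma_T=\rho^{-1}(\Delta_T)$. Both are polyhedra of dimension at most two with free involutions.

Two distinct pairs in one fiber of $\rho$ involve at least three points of $C$, all with the same image in $Q/\tau$. So every fiber over $\Delta\setminus\Delta_T$ is a single point.

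Since $S^3$ is $2$-connected, there is an odd map $\psi:\Delta_T\to S^3$. For the same reason, $\psi\rho$ and $\phi|_{\Sigma_T}$ are homotopic through odd maps. By equivariant homotopy extension, we may assume that $\phi=\psi\rho$ on $\Sigma_T$.

Now $\phi$ is constant on the fibers of the quotient map $\rho$. It descends to a continuous odd map $\Delta\to S^3$, which we extend to a continuous map $h:Q\to\mathbb R^4$.

The map $a\mapsto(g(a),h(g(a)))$ is homotopic to $(f,0)$. If $g(a)=\tau g(b)$, then $h(g(a))$ and $h(g(b))$ are opposite unit vectors, so they differ. Since $\tau$ acts trivially on $\mathbb R^4$, the map is clean. ∎

### A.2 Proof of Proposition 5

Let $\tau$ be the involution of $F/G^+$ induced by the odd elements of $G$. The image of $Y$ has a connected, relatively compact neighborhood $O$, with smooth boundary, such that $\bar O\cap\tau\bar O=\emptyset$. Let $\Omega\subset F$ be the preimage of $O\cup\tau O$.

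Antisymmetric functions on $\Omega$ correspond to arbitrary functions on the connected flat manifold $O$. Hence the first two antisymmetric Dirichlet eigenvalues of $-\frac12\nabla^2$ on $\Omega$ satisfy $\mu_1<\mu_2$. The first normalized eigenfunction $\varphi$ has no zero in $\Omega$.

Choose a smooth $G$-invariant $V_0\ge0$ that vanishes exactly on $\bar\Omega$ and tends to infinity at infinity. For $t>0$, the operator $-\frac12\nabla^2+tV_0$ has compact resolvent. Let $\psi_1^t,\psi_2^t$ be its first two real orthonormal antisymmetric eigenfunctions. Their energies satisfy $E_j(t)\le\mu_j$, by min–max.

These functions are bounded in $H^1$, and $\int V_0|\psi_j^t|^2\le\mu_2/t$. So they are precompact in $L^2$ as $t\to\infty$. Their limits vanish outside $\bar\Omega$, and hence lie in $H_0^1(\Omega)$.

By lower semicontinuity of the kinetic energy, every limit of $\psi_1^t$ is $\pm\varphi$, and $E_1(t)\to\mu_1$. Every limit of $\psi_2^t$ is then orthogonal to $\varphi$, so $E_2(t)\to\mu_2$. Thus the ground state is nondegenerate for large $t$.

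Inside $\Omega$ it solves $-\frac12\nabla^2\psi_1^t=E_1(t)\psi_1^t$. Interior elliptic estimates give $\psi_1^t\to\varphi$ uniformly on $Y$, after a choice of signs. Take $V=tV_0$ with $t$ large. ∎

### A.3 The Ground State of (BO)

Throughout, $q$ is fixed.

**The one-electron spectrum.** The five hydrogen orbitals have energies $-1/2$ and $-1/8$. The rest of the hydrogen spectrum lies in $[-1/18,\infty)$.

Take a smooth partition $\sum_{l=0}^q\chi_l^2=1$ with gradients $O(1/L)$. For $l\ge1$, let $\chi_l$ equal one within $L/4$ of $R_l$ and vanish beyond $L/3$. The IMS identity

$$h_L=\sum_l\chi_lh_L\chi_l-\tfrac12\sum_l|\nabla\chi_l|^2$$

gives $h_L\ge-1/18-O(1/L)-B_L$, where $B_L$ has rank at most $5q$. For large $L$, the spectral subspace of $h_L$ below $-1/12$ therefore has dimension at most $5q$. Let $\Pi$ be the spectral projection onto $(-\infty,-1/10]$.

**The orbitals.** Let $u$ be one of the $5q$ translated hydrogen orbitals, with energy $\varepsilon\le-1/8$. Exponential decay gives $\|(h_L-\varepsilon)u\|_2\to0$ as $L\to\infty$. By the spectral theorem, both $(1-\Pi)u$ and $h_L(1-\Pi)u$ tend to zero in $L^2$.

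Hardy's inequality gives $\|v\|_{H^2}\le C(\|h_Lv\|_2+\|v\|_2)$, with $C$ independent of $L$. Since $H^2(\mathbb R^3)$ embeds in the bounded continuous functions, $\Pi u-u\to0$ uniformly.

For either spin, evaluate the Slater matrix of the $5q$ functions $\Pi u$ at a point of $Y$. Uniformly on $Y$, it differs by $o(1)$ from a block diagonal matrix whose blocks are the hydrogen Slater matrices on $Y_0$ or $\lambda Y_0$. These blocks range over a compact set of invertible matrices. So both Slater determinants have no zero on $Y$ when $L$ is large.

In particular, $\Pi$ has rank exactly $5q$, and the remaining spectrum of $h_L$ is at least $-1/12$. The product $\Psi_0$ of the two determinants is therefore the nondegenerate, isolated antisymmetric ground state of $\sum_ih_L(x_i)$.

**The repulsion.** Fix such an $L$. The electron repulsion is nonnegative and relatively bounded with respect to $\sum_ih_L(x_i)$. By perturbation theory for an isolated simple eigenvalue, the ground state $\Psi_Z$ of (BO) is nondegenerate for large $Z$. Its energy converges as $Z\to\infty$, and $\Psi_Z\to\Psi_0$ in $L^2$ after normalization.

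Near $Y$, the potentials are smooth and converge with all their derivatives. Interior elliptic estimates make the convergence of $\Psi_Z$ uniform on $Y$. Hence $\Psi_Z$ has no zero on $Y$ for every sufficiently large integer $Z$. ∎
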